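# The Exact Price of Postponement in Learning with Delayed Postdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of computable functions in the limit can be made to run in polytime by putting off its work until enough data has arrived. A *postdictively complete* learner, whose conjectures must reproduce the data, cannot do this freely. Case and Kötzing relaxed postdictive completeness by an ordinal countdown for each datum, and found the delays that polytime learners need for the iterated exponential time classes.

We determine the worst-case delay that postponement costs over arbitrary sets of functions. Let time levels and delays be ordinals below $\varepsilon_0$ in Cantor normal form, where level $0$ is polytime and level $k$ is $k$-fold exponential time. Our main theorem says that everything learnable at level $\beta$ with delay $\omega\alpha+n$ is learnable at level $\gamma$ with delay $\delta'$ *if and only if*
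$$\delta'\ \ge\ \omega\big((\kappa+1)\alpha+\kappa\big)+n,$$
where $\kappa$ is the ordinal quotient of $\beta$ by $\gamma+1$.

We also find the exact delay needed to simulate all total learners in polytime when the simulator may choose its counters. With polytime decidable countdown graphs, measured by height, no extra delay is needed exactly from $\omega^2$ on. With feasible systems of ordinal notations, and for Cantor normal form delays below $\varepsilon_0$, none is needed exactly when the limit part of the delay is a positive multiple of $\omega^\omega$. The separations use functions with unbounded values. For single $\{0,1\}$-valued functions, one family of them is equivalent to complexity class separations that imply $\mathrm P\ne\mathrm{NP}$.

## 1 Introduction

In learning in the limit, or **Ex**-learning, a learner reads $g(0),g(1),\dots$ and conjectures a program after each value. It succeeds if its conjectures settle on one program for $g$. Pitt [Pit89] observed that a polynomial bound on the time per conjecture is, by itself, no restriction. A fast learner can imitate a slow one on a short prefix of the data and *postpone* the rest.

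One remedy is to demand that each conjecture reproduce the data seen. This is called *postdictive completeness*, or consistency. Wiehagen and Zeugmann [WZ94] gave a natural problem for which this demand rules out polytime learning unless $\mathrm P=\mathrm{NP}$. In language learning, postponement can survive the demand even when further restrictions are added [CK09]. The conflict between fast updates and agreement with the data appears again in [PF25].

Akama and Zeugmann [AZ08] exempted the last $n$ data from the demand and obtained a strict hierarchy in $n$. Case and Kötzing [CK08], whose work is the closest to ours, exempted each datum for the duration of a countdown, for instance from an ordinal. They proved results of two kinds. Without time bounds, larger ordinals give more learning power. In polytime, the $k$-fold exponential time functions can be learned with delay $\omega k$ and with no smaller delay. So delay permits some postponement, and the ordinal measures how much.

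This raises a general question. *Given any learner, which may already use a delay, how much delay does it take to make it fast?* We answer it exactly.

We use time levels $\beta<\varepsilon_0$ that continue the iterated exponentials into the transfinite. Our main result, Theorem 3.5, decides every inclusion between two criteria given by a time level and a delay. Suppose we pass from level $\beta$ to level $\gamma$, and let $\kappa$ be the quotient of $\beta$ by $\gamma+1$. Then delay $\omega\alpha+n$ has to become $\omega\alpha'+n$, where
$$\alpha'+1=(\kappa+1)\cdot(\alpha+1).$$
For example, exponential time with delay $\omega k$ can be traded for polytime with delay $\omega(2k+1)$, and for no less. The trade goes one way only: no higher time level makes up for a single lost unit of delay. The same law holds for postdictive consistency, where conjectures need only avoid contradicting the data.

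Section 4 treats total learners with no time bound. No single computable countdown graph lets polytime learners simulate them all (Theorem 4.1). If the counters may be chosen to fit the learner, there is again an exact price. The table gives the least delay with which polytime learners can simulate delay $\delta=\omega\alpha+n$.

| Simulated learners | Counters of the simulator | Least delay | Theorem |
|---|---|---|---|
| level $\beta$, Cantor normal form | Cantor normal form | $\omega((\beta+1)\alpha+\beta)+n$ | 3.5 |
| total, Cantor normal form | any feasible notation system | $\omega^2(1+\alpha)+n$ | 4.4 |
| total, any computable graph of height $\delta$ | any polytime decidable graph | height $\omega+\delta$ | 4.3 |

The first two rows concern ordinals below $\varepsilon_0$, and the third concerns all constructive ordinals. The lower bounds of [CK08] hold in all of their feasible systems and stop short of $\omega^2$. The second row shows that they must stop there.

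Our separating functions take large values. Theorem 3.7 shows what happens without them: on predicates, polytime learning with delay $\omega k$ captures a *nondeterministic* time class.

Several ingredients are borrowed. Our simulations are Pitt's trick equipped with suitable counters. Our separating sets adapt the honest functions of [BB75], and our diagonalization descends from those in [CK08]. The time levels are Hardy functions in the norm-based form of [BCW94]. Bounding descending sequences by such functions is a standard technique [Sch14]. What is new is the two-level counter and the matching adversary for Theorem 3.5, and the exact prices in the table.

## 2 Mathematical Preliminaries

As in [RC94, CK08], $\varphi$ is an efficiently coded system of multi-tape Turing machines with runtimes $\Phi$. Time-bounded simulation in this system has polynomial overhead. $\mathcal R$ and $\mathbf{PF}$ are the sets of total computable and of polytime computable functions. We put $\exp(x)=2^x$.

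The letters $\sigma,\tau,\rho$ denote finite sequences of numbers, and juxtaposition denotes concatenation. The number of entries of $\sigma$ is $\#\sigma$. Prefixes with $i$ entries are written $\sigma[i]$ and $g[i]$. In the sequence coding of [CK08], an entry of length $l$ takes $2l+1$ bits, and the entry $0$ takes one bit. The *size* $\|\sigma\|$ is $2$ plus the length of the code of $\sigma$. There is $\mathrm{patch}_0\in\mathbf{PF}$ such that $\mathrm{patch}_0(\sigma)$ is a program for $\sigma0^\infty$.

A *bound* is a nondecreasing $t\in\mathcal R$ with $t(N)\ge N$ for all $N$.

### 2.1 Ordinal Notations

Unless we say otherwise, ordinals are below $\varepsilon_0$ and are written in hereditary Cantor normal form with binary coefficients. The *length* $|\xi|$ is the total number of binary digits of the coefficients of $\xi$, at all depths. Thus $|0|=0$, and a natural number $j$ has $|j|\le y$ iff $j<2^y$. The code of $\xi$ has at least $|\xi|$ and at most $O(|\xi|+1)$ bits.

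Comparison, sum, product and division with remainder are computable in polytime. The usual rules for normal forms give
$$|\zeta|\le|\xi+\zeta|\le|\xi|+|\zeta|,\qquad |\xi\zeta|\le2|\xi||\zeta|,\qquad |\zeta|\le|\xi\zeta+\xi_0|\ \text{ for }\xi_0<\xi. \tag{1}$$

For $m\ge1$ we define a step down from $\xi$ by
$$0\{m\}=0,\qquad(\xi_0+1)\{m\}=\xi_0,\qquad(\xi_0+\omega^{a})\{m\}=\xi_0+\omega^{a\{m\}}m,$$
where $a>0$ and all exponents of $\xi_0$ are at least $a$.

**Lemma 2.1.**

*(a) If $\zeta<\xi$ and all coefficients of $\zeta$ are less than $m$, then $\zeta\le\xi\{m\}<\xi$. This applies in particular if $|\zeta|\le y$ and $m=2^y$.*

*(b) For fixed $\xi$, the ordinal $\xi\{m_1\}\cdots\{m_s\}$ is computable in time polynomial in $s+\max_i|m_i|$.*

*Proof.* (a) We use induction on $\xi$. The only nontrivial case is $\xi=\xi_0+\omega^a$ with $a>0$ and $\zeta>\xi_0$. Then $\zeta=\xi_0+\omega^bk+\zeta_0$ with $b<a$, $k<m$ and $\zeta_0<\omega^b$. By induction $b\le a\{m\}<a$. Hence $\zeta<\xi_0+\omega^b(k+1)\le\xi\{m\}<\xi$.

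(b) A step does not increase the nesting depth. It increases the largest number of summands in any sum by at most one. Each coefficient after the step is $m_i$ or is at most an earlier coefficient. So all terms have polynomial length. □

We call a system of ordinal notations *feasible* if it is feasible and feasibly related in the sense of [CKP07, CK08]. This means that the following can be done in polytime:

- recognizing and comparing notations, and distinguishing zero, successors and limits;
- forming predecessors, sums, products, and notations for natural numbers;
- finding the $m$-th member of a fundamental sequence, for $m$ in unary;
- splitting a notation for $\lambda+n$, with $\lambda$ zero or a limit, into a notation for the *limit part* $\lambda$ and the number $n$.

### 2.2 Time Levels

For $x\ge2$ put
$$E_0(x)=x,\qquad E_\beta(x)=\max\{E_\xi(2^x)\mid\xi<\beta,\ |\xi|\le x\}\quad(\beta>0). \tag{2}$$
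A computation on input $\sigma$ is *of level $\beta$* if, for some constant $c$, it takes at most $E_\beta(\|\sigma\|^c)$ steps. For finite $k$ and large $x$ we have $E_k(x)=\exp^k(x)$. So level $0$ is polytime and level $k$ is $k$-fold exponential time.

**Lemma 2.2.** *For all $x\ge2$ and $c\ge1$ we have the following.*

*(a) $E_\beta$ is nondecreasing and $E_\beta(x)\ge x$. If $\xi\le\beta$ and $|\xi|\le x$, then $E_\xi(x)\le E_\beta(x)$.*

*(b) $E_\beta(x)^c\le E_\beta(x^c)$.*

*(c) $E_{\zeta+\beta}(x)\le E_\zeta(E_\beta(x))$.*

*(d) $E_\zeta(E_\beta(x))\le E_{\zeta+\beta}(x+|\zeta|)$.*

*(e) For fixed $\beta$, the number $E_\beta(x)$ is computable in time polynomial in its value.*

*Proof.* Parts (a)–(d) are inductions on $\beta$, and are trivial for $\beta=0$. Part (a) follows directly from (2). Let $\beta>0$, and let $\xi$ attain the maximum in (2).

For (b), since $cx\le x^c$, we have $E_\xi(2^x)^c\le E_\xi(2^{cx})\le E_\xi(2^{x^c})\le E_\beta(x^c)$.

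For (d), using (1),
$$E_\zeta(E_\xi(2^x))\le E_{\zeta+\xi}(2^x+|\zeta|)\le E_{\zeta+\xi}(2^{x+|\zeta|})\le E_{\zeta+\beta}(x+|\zeta|).$$

For (c), write $E_{\zeta+\beta}(x)=E_\theta(2^x)$ with $\theta<\zeta+\beta$ and $|\theta|\le x$. If $\theta<\zeta$, this is at most $E_\zeta(x)$. Otherwise $\theta=\zeta+\beta_1$ with $\beta_1<\beta$ and $|\beta_1|\le x$. Then $E_\theta(2^x)\le E_\zeta(E_{\beta_1}(2^x))\le E_\zeta(E_\beta(x))$.

For (e), part (a) shows that the maximum in (2) is attained at the largest admissible $\xi$. Exhaustive search finds it in time $2^{O(x)}$. We repeat this until the index is $0$. There are at most $E_\beta(x)$ rounds, and each takes time polynomial in $E_\beta(x)$. □

By (b), each level is closed under polynomial overhead.

### 2.3 Limit Learning with Delayed Postdiction

A *countdown graph* is a directed graph on a set of numbers that has no computable infinite path. A *learner* is a pair $\langle h,f\rangle$ of **total** computable functions. Here $h(\sigma)$ is the conjecture on $\sigma$. The *counter* $f$ supplies a count $f(\sigma,x)$ for each position $x<\#\sigma$.

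Given a countdown graph $G$, a position $x<\#\sigma$ is *open* at $\sigma$ if
$$f(\sigma[x+1],x),\ f(\sigma[x+2],x),\ \dots,\ f(\sigma,x)$$
is a path in $G$. Otherwise $x$ is *due* at $\sigma$. This follows [CK08, Definition 2.7]. A due position stays due on all extensions.

*Delay $\delta$* refers to the graph of the ordinals below $\delta$, ordered by $>$. For this graph we regard $\delta$ as the count of $x$ at $\sigma[x]$. Finite delay $n$ exempts at most the last $n$ data.

The learner is *postdictively complete at $\sigma$* if $\varphi_{h(\sigma)}(x){\downarrow}=\sigma(x)$ for all $x$ due at $\sigma$. It is *postdictively consistent at $\sigma$* if each such $\varphi_{h(\sigma)}(x)$ is undefined or equals $\sigma(x)$.

A learner **Pcp**-learns $\mathcal S\subseteq\mathcal R$ if, on each $g\in\mathcal S$, its conjectures converge to a program for $g$ and it is postdictively complete at all prefixes of $g$. **Pcs**-learning is the same with consistency. The variants $\mathcal T\mathbf{Pcp}$ and $\mathcal T\mathbf{Pcs}$ require the postdiction property at every $\sigma$.

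Throughout, $\mathbf X$ is any one of these four criteria. The most demanding is $\mathcal T\mathbf{Pcp}$ and the least demanding is $\mathbf{Pcs}$. We write $\mathbf X(\mathcal C,G)$ for the collection of sets $\mathbf X$-learnable with graph $G$ by a learner in $\mathcal C$. We write $\mathbf X(\beta,\delta)$ for learners of level $\beta$ with delay $\delta$.

## 3 Complexity Results

### 3.1 Postponement and Diagonalization

All our simulations use the following form of Pitt's trick. Consider a learner with a computable graph. Let $\mathrm{cost}(\rho)$ be the number of steps needed to compute its conjectures, counts and due positions at the prefixes of $\rho$, one prefix after another. In particular, $\mathrm{cost}(\rho)$ bounds the lengths of the counts at $\rho$.

**Lemma 3.1.** *Let $\langle h,f\rangle$ be a learner with a computable graph. Let $f'$ be a counter with its own graph, and let $t'$ be a bound. Suppose that every position that is $f'$-due at $\sigma$ is $f$-due at some $\rho\subseteq\sigma$ with $\mathrm{cost}(\rho)\le t'(\|\sigma\|)$.*

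*Then some $\langle h',f'\rangle$ $\mathbf X$-learns every set that $\langle h,f\rangle$ $\mathbf X$-learns. Given $t'(\|\sigma\|)$, the conjecture $h'(\sigma)$ is computable in time polynomial in $t'(\|\sigma\|)$.*

*Proof.* Let $h'(\sigma)=h(\rho)$ for the longest $\rho\subseteq\sigma$ with $\mathrm{cost}(\rho)\le t'(\|\sigma\|)$, and let $h'(\sigma)=0$ if there is none. Along any function these $\rho$ grow without bound, so convergence is preserved. Every position that is $f'$-due at $\sigma$ is $f$-due at this $\rho$, so postdiction is preserved. □

Next we define the sets used in our lower bounds. Let $V$ be a computable well-order, viewed as a graph under $>$. If $V$ is a delay $\delta$, lengths are as in Section 2.1. Otherwise $|v|$ is the length of $v$ as a string.

**Definition 3.2.** Let $t$ be a bound. A position $x<\#\sigma$ is *$(V,t)$-alive* at $\sigma$ if there are $v_{x+1}>\dots>v_{\#\sigma}$ in $V$ with $|v_i|\le t(\|\sigma[i]\|)$ for all $i$. We call such a sequence a *controlled descent*. If there is none, $x$ is *dead* at $\sigma$.

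The set $\mathcal H(V,t)$ consists of all $g\in\mathcal R$ that have a program $e$ and a constant $c$ such that
$$\Phi_e(x)\le c\cdot t(\|\sigma\|)\quad\text{whenever $\sigma\subset g$ and $x$ is dead at $\sigma$.}$$

If $x$ is dead at $\sigma$, it is dead at all extensions of $\sigma$, and so are all smaller positions. The set $\mathcal H(V,t)$ contains every function of finite support.

**Lemma 3.3.**

*(a) $\mathcal H(V,t)\in\mathcal T\mathbf{Pcp}(\mathcal R,V)$.*

*(b) If $t(N)=E_\beta(N^d)$ for some $d\ge1$, then $\mathcal H(\delta,t)\in\mathcal T\mathbf{Pcp}(\beta,\delta)$.*

*Proof.* We first define a counter. Let $N$ be the size of the current data. For (a), the counter moves to the largest element of length at most $t(N)$ that lies below the previous count, if there is a previous count. If there is no such element, it ends the countdown. For (b), it moves from $\xi$ to $\xi\{2^{t(N)}\}$.

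By induction, using Lemma 2.1(a) for (b), these counts are at least as large as the entries of any controlled descent. So every due position is dead.

Say that a pair $\langle e,c\rangle$ *fails* at $\sigma$ if, for some $\rho\subseteq\sigma$ and some $x$ due at $\rho$, program $e$ on input $x$ does not output $\sigma(x)$ within $c\cdot t(\|\rho\|)$ steps. Let $h(\sigma)=e$ for the least $\langle e,c\rangle\le\#\sigma$ that does not fail. If there is none, let $h(\sigma)=\mathrm{patch}_0(\sigma)$. This learner is postdictively complete everywhere.

Failure is permanent, and on $g\in\mathcal H(V,t)$ some pair never fails. So $h$ converges to the program of the least such pair. Every position eventually becomes due, so this program computes $g$. The time bound in (b) follows from Lemmas 2.1(b) and 2.2(b),(e). □

A *probe* for a learner $\langle h,f\rangle$, relative to $(V,t)$, is an algorithm with the following properties for some constant $C$. On every input $\sigma$, with $x=\#\sigma$,

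- it outputs a nonempty $\tau$ such that $x$ is due at $\sigma\tau$, together with $h(\sigma)$ and $h(\sigma\tau)$; and
- if $x$ is dead at some $\rho\subseteq\sigma\tau$, its runtime is at most $C\cdot t(\|\rho\|)$.

A probe may take any amount of time if $x$ is still alive at $\sigma\tau$.

**Lemma 3.4.** *A learner that has a probe relative to $(V,t)$ does not $\mathbf{Pcs}$-learn $\mathcal H(V,t)$.*

*Proof.* Suppose it does. Every $\sigma$ extends to a function of finite support, so the learner is postdictively consistent everywhere.

We build $g$ in stages, starting from the empty sequence $\sigma_0$. Stage $s$ does the following.

1. Run the probe on $\sigma_s$ to get $\tau$.
2. If $h(\sigma_s\tau)\ne h(\sigma_s)$, append $\tau$.
3. In either case, append a value whose length exceeds the number of steps used by the construction so far. The result is $\sigma_{s+1}$.

The value in step 3 is written in time linear in its length. So the construction finishes stage $s$ within $O(\|\sigma_{s+1}\|)$ steps in total.

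*Claim 1: $g\in\mathcal H(V,t)$.*

Compute $g(y)$ by running the construction until position $y$ is filled, say in stage $s$. Let $y$ be dead at $\rho\subset g$. If $\sigma_{s+1}\subseteq\rho$, the computation takes $O(\|\rho\|)$ steps.

Otherwise $y$ is filled in step 2 and $\rho\subseteq\sigma_s\tau$. The position $\#\sigma_s\le y$ is then also dead at $\rho$. So the probe takes at most $C\cdot t(\|\rho\|)$ steps, and the whole computation takes $O(t(\|\rho\|))$ steps. □ (for Claim 1)

*Claim 2: $h$ does not converge on $g$ to a program for $g$.*

Suppose it does, and take a stage $s$ after convergence. Then $h(\sigma_s\tau)=h(\sigma_s)$, since otherwise step 2 would produce a mind change on $g$. So, with $x=\#\sigma_s$, the value $g(x)$ is written in step 3. It is longer than $\tau(0)$. Thus $x$ is due at $\sigma_s\tau$, while
$$\varphi_{h(\sigma_s\tau)}(x){\downarrow}=g(x)\ne\tau(0).$$
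This contradicts postdictive consistency. □ (for Claim 2) □ (for Lemma)

### 3.2 The Exchange Law

**Theorem 3.5.** *Let $\alpha,\beta,\gamma,\delta'<\varepsilon_0$ and $n\in\mathbb N$, and put $\delta=\omega\alpha+n$. Let $\kappa$ be the ordinal with $(\gamma+1)\kappa\le\beta<(\gamma+1)(\kappa+1)$. Then*
$$\mathbf X(\beta,\delta)\subseteq\mathbf X(\gamma,\delta')\iff\delta'\ge\omega\big((\kappa+1)\alpha+\kappa\big)+n.$$
*Furthermore, whenever the inequality fails, $\mathcal H(\delta,E_\beta)\in\mathcal T\mathbf{Pcp}(\beta,\delta)\setminus\mathbf{Pcs}(\gamma,\delta')$.*

*Proof.* For ordinals $\eta,\mu$ and $j\in\mathbb N$, define
$$\pi(\omega\eta+j)=\omega\big((\kappa+1)\eta+\kappa\big)+j,\qquad U(\mu)=(\gamma+1)\mu+\gamma.$$
Intuitively, $U(\mu)$ is the time level that a learner of level $\gamma$ can reach by spending delay $\omega\mu$. The choice of $\kappa$ gives
$$U(\mu)<\beta\le U(\kappa)\quad\text{for all }\mu<\kappa, \tag{3}$$
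and the second inequality also holds when $\kappa=0$.

**"⇐".** It suffices to treat $\delta'=\pi(\delta)$. Let $\langle h,f\rangle$ have level $\beta$ and delay $\delta$. By (3) and Lemma 2.2(a),(b), there is $c$ such that
$$\mathrm{cost}(\rho)\le E_{U(\kappa)}(\|\rho\|^c)\quad\text{for all }\rho. \tag{4}$$
Put $t'(N)=E_\gamma(N^c)$.

We define a counter $f'$. For each position $x$ it keeps a state $(\eta,\mu,j)$ with $\mu\le\kappa$, and it outputs the count $\omega((\kappa+1)\eta+\mu)+j$. The initial state is $(\alpha,\kappa,n)$, which stands for $\pi(\delta)$.

Fix data $g$ and write $N_i=\|g[i]\|$. At each index $i>x$, with $m=2^{t'(N_i)}$, the state is updated by
$$(\eta,\mu,j)\ \longmapsto\ \begin{cases}(\eta,\mu,j-1),&\text{if }j>0;\\ (\eta,\mu\{m\},m),&\text{if }j=0<\mu;\\ (\eta\{m\},\kappa,m),&\text{if }j=\mu=0<\eta;\\ (0,0,0),&\text{otherwise.}\end{cases}$$
The first three cases decrease the count, and the fourth makes $x$ due. We call an update of the third or fourth kind a *checkpoint*. By Lemmas 2.1(b) and 2.2(b),(e), $f'$ has level $\gamma$.

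*Claim 1: Suppose the update at index $i$ is applied to $(\eta,\mu,0)$, and $k\ge i$ is the next checkpoint. Then $t'(N_k)\ge E_{U(\mu)}(N_i^c)$.*

We use induction on $\mu$. If $\mu=0$, then $k=i$ and $U(0)=\gamma$.

Let $\mu>0$ and $y=t'(N_i)$. By Lemma 2.2(c) and (2),
$$E_{U(\mu)}(N_i^c)\le E_{(\gamma+1)\mu}(y)=E_\xi(2^y)$$
for some $\xi<(\gamma+1)\mu$ with $|\xi|\le y$. Write $\xi=(\gamma+1)\mu_1+\xi_1$ with $\xi_1\le\gamma$. Then $\mu_1<\mu$, and $|\mu_1|\le y$ by (1). Hence $\mu_1\le\mu':=\mu\{2^y\}$, and so $\xi\le U(\mu')$.

The update at index $i'=i+2^y+1$ is applied to $(\eta,\mu',0)$, and $N_{i'}>2^y$. By the induction hypothesis and Lemma 2.2(a),
$$t'(N_k)\ge E_{U(\mu')}(2^y)\ge E_\xi(2^y).$$
□ (for Claim 1)

The checkpoints divide the run of $f'$ into *phases*. A phase begins in a state $(\eta,\kappa,j)$. It counts $j$ down, updates $(\eta,\kappa,0)$ at some index $b$, and ends with a checkpoint at some index $k\ge b$. Claim 1 and (4) give
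$$t'(N_k)\ge\mathrm{cost}(g[b]). \tag{5}$$

*Claim 2: For each phase, with $\eta$ and $b$ as above, there is an index $i$ with $x<i\le b$ such that $x$ is $f$-due at $g[i]$ or $f(g[i],x)<\omega\eta$.*

In the first phase $\eta=\alpha$ and $b=x+n+1$. The claim holds because $f$ counts down from $\omega\alpha+n$.

Suppose $i$ works for a phase that is not the last. If $x$ is $f$-due at $g[i]$, then $i$ also works for the next phase. Otherwise $f(g[i],x)=\omega\eta_1+j_1$ with $\eta_1<\eta$. Let $y=t'(N_k)$. By (5) and (1), both $|\eta_1|$ and $|j_1|$ are at most $y$. So $\eta_1\le\eta\{2^y\}$ and $j_1<2^y$.

The next phase has parameters $\eta\{2^y\}$ and $b'=k+2^y+1$. By index $i+j_1+1\le b'$, either $x$ is $f$-due or its $f$-count is below $\omega\eta_1$. □ (for Claim 2)

The position $x$ becomes $f'$-due at the checkpoint $k$ of a phase with $\eta=0$. By Claim 2 it is $f$-due at $g[b]$, and (5) holds. So Lemma 3.1 applies and gives a learner of level $\gamma$. □ (for "⇐")

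**"⇒".** Let $\delta'<\pi(\delta)$. By Lemma 3.3(b), $\mathcal H(\delta,E_\beta)\in\mathcal T\mathbf{Pcp}(\beta,\delta)$. Let $\langle h,f\rangle$ be any learner with delay $\delta'$ and runtime at most $E_\gamma(\|\sigma\|^d)$. By Lemma 3.4, it suffices to construct a probe for it relative to $(\delta,E_\beta)$.

We first bound how long this learner can wait while it reads zeros. By (1), there is $C$ such that $|(\gamma+1)\mu|$ and $|U(\mu)|$ are at most $C\max(1,|\mu|)$ for all $\mu$. Put $a=2d+1$ and $z_0=\max(2a,C)$.

*Claim 3: Let $x$ have count $\omega(\theta+\mu)+j$ at $g[i]$, where $i=x$ or $x$ is open at $g[i]$. Let $g$ be zero at all positions after $i$. Let $k>i$ be least such that $x$ is due at $g[k]$ or has a count below $\omega\theta$ there. Then, for every $z\ge\max(z_0,\ |\mu|,\ \|g[i+1]\|+j)$,*
$$E_\gamma(\|g[k]\|^d)\le E_{U(\mu)}(z^a).$$

We use induction on $\mu$. Let $i_1>i$ be least such that $x$ is due at $g[i_1]$ or has a count below $\omega(\theta+\mu)$ there. Then $i_1\le i+j+1$, so $\|g[i_1]\|\le z$. Put $y=E_\gamma(z^d)\ge z$.

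If $k=i_1$, the left side is at most $y$. Since $\gamma\le U(\mu)$ and $|\gamma|\le C\le z$, Lemma 2.2(a) finishes this case.

Otherwise the count at $g[i_1]$ is $\omega(\theta+\mu_1)+j_1$ with $\mu_1<\mu$. It was computed in at most $y$ steps. So $|\mu_1|\le y$ and $j_1<2^y$, by (1). The induction hypothesis therefore applies at $i_1$ with $2^{2y}$ in place of $z$. We also have $U(\mu_1)<(\gamma+1)\mu$, $|U(\mu_1)|\le y^2$ and $2ay\le y^2$. Hence
$$\begin{aligned}E_\gamma(\|g[k]\|^d)&\le E_{U(\mu_1)}(2^{2ay})\le E_{(\gamma+1)\mu}(y^2)&&\text{by (2)}\\&\le E_{(\gamma+1)\mu}\big(E_\gamma(z^{2d})\big)&&\text{by Lemma 2.2(b)}\\&\le E_{U(\mu)}(z^{2d}+Cz)&&\text{by Lemma 2.2(d)}\\&\le E_{U(\mu)}(z^a).\end{aligned}$$
□ (for Claim 3)

Every ordinal has a unique form $\nu=\omega((\kappa+1)\eta_1+\mu_1)+j_1$ with $\mu_1\le\kappa$ and $j_1\in\mathbb N$. Put $\hat\nu=\omega\eta_1+j_1$. Then
$$\nu\le\pi(\hat\nu),\qquad\text{and}\qquad\nu<\omega(\kappa+1)\eta\ \Rightarrow\ \hat\nu<\omega\eta. \tag{6}$$

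On input $\sigma$, with $x=\#\sigma$, the probe extends $\sigma$ in rounds. It stops as soon as $x$ is due. Between rounds it maintains the learner's count $\nu$ for $x$ and an ordinal $\xi$, with the following invariant:

> $\nu<\pi(\xi)$, and $\xi$ is the last entry of a controlled descent for $x$ along the current sequence.

Initially $\nu=\delta'$, $\xi=\delta$, and the descent is empty.

Each round begins by appending a *pad*. This is a value whose length exceeds the number of steps the probe has used so far, and meets any further lower bounds stated below. It is written in time linear in its length. So, if $N$ is the size of the sequence just after the pad, the probe has used $O(N)$ steps at that point.

*Case 1: $\xi$ is a successor, or $\xi=\omega\eta$ and $\nu<\omega(\kappa+1)\eta$.*

Let $\xi'$ be the predecessor of $\xi$ in the first subcase, and $\hat\nu$ in the second. In both subcases $\xi'<\xi$ and $\nu\le\pi(\xi')$. Append a pad of length at least $|\xi'|$, and extend the descent by $\xi'$.

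The position $x$ is alive at the new sequence. So if $x$ is now due, the probe stops and has no time bound to meet. Otherwise the learner's count has decreased, and the invariant holds for $\xi'$.

*Case 2: otherwise.*

Now $\xi=\omega\eta$. With $\theta=(\kappa+1)\eta$, the invariant gives $\nu=\omega(\theta+\mu)+j$ for some $\mu<\kappa$. Compute these quantities. Append a pad of length at least $\max(j,|\mu|,|U(\mu)|,L)$, where the constant $L$ is chosen below. Then append zeros until $x$ is due or its count is below $\omega\theta$.

Let $N$ be the size just after the pad, let $J$ be the number of zeros, and put $Y=E_\gamma((N+J)^d)$. If $x$ is not due, let $\nu'$ be its new count and put $\xi'=\widehat{\nu'}+1$.

We have $Y\ge N+J$, and $Y$ bounds each run of the learner in this round. So there is a constant $p$, independent of $L$, such that $Y^p$ bounds both of the following:

- the time the round takes after the pad, including the final output if the probe stops;
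- the lengths of $\xi',\xi'+1,\dots,\xi'+J$, if $x$ is not due.

Choose $L\ge z_0$ such that $(2N)^{ap}\le2^N$ for all $N\ge L$. Apply Claim 3 with $z=2N$, and then Lemma 2.2(b), (3) and (2). This gives
$$Y^p\le E_{U(\mu)}\big((2N)^{ap}\big)\le E_{U(\mu)}(2^N)\le E_\beta(N). \tag{7}$$

If $x$ is due, the probe stops after $O(E_\beta(N))$ steps in total. By the invariant, any prefix at which $x$ is dead contains the last pad, and so has size at least $N$. The required time bound holds.

If $x$ is not due, then $\nu'<\omega\theta$. So $\eta>0$, and (6) gives $\xi'+J<\omega\eta$ and $\nu'<\pi(\xi')$. Extend the descent by $\xi'+J,\dots,\xi'+1,\xi'$, with one entry for the pad and one for each zero. By (7) the descent is controlled. The invariant holds for $\xi'$.

The ordinal $\xi$ decreases from round to round, so the probe stops. □ (for "⇒") □ (for Theorem)

The $k$-fold exponential time functions belong to $\mathcal H(0,E_k)$. So the case $\beta=k$, $\gamma=\delta=0$ recovers the delay $\omega k$ of [CK08, Theorem 3.5]. We note three further consequences.

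**Corollary 3.6.** *For levels and delays below $\varepsilon_0$ we have the following.*

*(a) If $\delta'<\delta$, then $\mathbf X(0,\delta)\not\subseteq\mathbf X(\gamma,\delta')$ for every $\gamma$.*

*(b) Different pairs $(\beta,\delta)$ give different collections $\mathbf X(\beta,\delta)$.*

*(c) A set is $\mathbf X$-learnable in elementary time with some delay below $\omega^2$ iff it is $\mathbf X$-learnable in polytime with some delay below $\omega^2$.*

*Proof.* We always have $\pi(\delta)\ge\delta$. Equality holds iff $\kappa=0$, that is, iff $\beta\le\gamma$. This gives (a) and (b). For (c), if $\alpha$ and $\beta$ are finite, then $\pi(\delta)<\omega^2$. □

### 3.3 Predicates

For $k\ge1$, Theorem 3.5 shows that $\mathcal T\mathbf{Pcp}(k,0)$ is a proper subset of $\mathcal T\mathbf{Pcp}(0,\omega k)$. We ask whether a single $\{0,1\}$-valued function can witness this. Singletons are not trivial here, because the learner must postdict on all inputs.

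We identify sets with their characteristic functions, and write $A\oplus B$ for the sequence $A(0),B(0),A(1),B(1),\dots$. Let $\mathrm{DT}_k$ and $\mathrm{NT}_k$ be the classes of sets accepted in deterministic and in nondeterministic time $\exp^k((x+2)^c)$ for some $c$. Here $x$ is the *value* of the input. Thus $\mathrm{DT}_1$ and $\mathrm{NT}_1$ are the doubly exponential classes EE and NEE.

**Theorem 3.7.** *Let $1\le k<\omega$ and $A\subseteq\mathbb N$.*

*(a) $A\in\mathrm{DT}_k$ iff $\{A\}\in\mathcal T\mathbf{Pcp}(k,0)$.*

*(b) $A\in\mathrm{NT}_k\cap\mathrm{coNT}_k$ iff $\{A\oplus B\}\in\mathcal T\mathbf{Pcp}(0,\omega k)$ for some $B$.*

*(c) Some predicate $g$ has $\{g\}\in\mathcal T\mathbf{Pcp}(0,\omega k)\setminus\mathcal T\mathbf{Pcp}(k,0)$ iff $\mathrm{NT}_k\cap\mathrm{coNT}_k\ne\mathrm{DT}_k$. In that case $\mathrm P\ne\mathrm{NP}$.*

*Proof.* Suppose $\langle h,f\rangle$ $\mathcal T\mathbf{Pcp}$-learns a predicate $g$, with final conjecture $e$. Call a binary sequence $\sigma$ a *certificate for $x$* if $h(\sigma)=e$ and $x$ is due at $\sigma$. Every certificate satisfies $\sigma(x)=\varphi_e(x)=g(x)$. Every prefix of $g$ past the point of convergence at which $x$ is due is a certificate.

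*Proof of (a).* With delay $0$, every large $x$ has a certificate with $x+1$ entries. If the learner has level $k$, exhaustive search puts $g$ in $\mathrm{DT}_k$. Conversely, each $A\in\mathrm{DT}_k$ lies in $\mathcal H(0,t)$ for some $t(N)=E_k(N^d)$, and Lemma 3.3(b) applies. □ (for (a))

*Proof of (b).* Let the learner run in polytime with delay $\omega k$. On a binary sequence with $i$ entries, the finite part of a count is at most $2^{\mathrm{poly}(i)}$. There are only $k$ possible limit parts. So $x$ is due after $\exp^k(\mathrm{poly}(x))$ entries. Guessing a certificate shows that
$$g\in\mathrm{NT}_k\cap\mathrm{coNT}_k. \tag{8}$$
If $g=A\oplus B$, the same follows for $A$.

Conversely, let $A\in\mathrm{NT}_k\cap\mathrm{coNT}_k$. There are a function $\ell(x)=\exp^k((x+2)^c)$ and a polytime predicate $W$ such that, for $b\in\{0,1\}$,
$$A(x)=b\iff\exists w\in\{0,1\}^{\ell(x)}:W(x,b,w).$$
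The intervals $[\ell(x),2\ell(x))$ are pairwise disjoint. Let $B$ carry the lexicographically least witness for $(x,A(x))$ on the $x$-th interval, and let $B$ be $0$ elsewhere. Exhaustive search computes $B(y)$ in time $2^{O(y+1)}$. Let $e$ be a program for $g=A\oplus B$.

Put $D(z)=\exp^k((z+2)^d)$ for a sufficiently large $d$. When $\#\sigma\ge D(z)$, position $z$ can be *tested* in time polynomial in $\|\sigma\|$:

- If $z=2y+1$, compute $B(y)$ and compare it with $\sigma(z)$.
- If $z=2x$, check that $\sigma(z)$ is a bit and that the entries $\sigma(2y+1)$ for $\ell(x)\le y<2\ell(x)$ form a witness for $(x,\sigma(z))$.

A passed test implies $\sigma(z)=g(z)$, and on $g$ all tests pass. Let $h(\sigma)=e$ if all available tests pass, and let $h(\sigma)=\mathrm{patch}_0(\sigma)$ otherwise.

The counter starts from $\omega k$ and moves from $\xi$ to $\xi\{2^{N^d}\}$ at size $N$. It runs in polytime. Each of its $k$ waits is exponential in the size already reached, so $z$ stays open until $\#\sigma\ge D(z)$. The learner is therefore postdictively complete everywhere, and it learns $g$. □ (for (b))

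*Proof of (c).* A predicate as in (c) lies in $\mathrm{NT}_k\cap\mathrm{coNT}_k$ by (8), and outside $\mathrm{DT}_k$ by (a). Conversely, if $A$ separates the two classes, take $g=A\oplus B$ from (b). Then $g\notin\mathrm{DT}_k$, and (a) applies. Finally, $\mathrm P=\mathrm{NP}$ implies $\mathrm{NT}_k=\mathrm{DT}_k$ by padding. □ (for (c))

## 4 General Results

We now simulate total learners that obey no time bound. Totality cannot be dropped. By [CK08, Theorem 4.3], some partial learner without delay cannot be replaced by any total learner with a computable countdown graph.

### 4.1 Limits of Polytime Simulation

**Theorem 4.1.** *For every computable countdown graph $G$, we have $\mathcal T\mathbf{Pcp}(\mathcal R,0)\not\subseteq\mathbf{Pcs}(\mathbf{PF},G)$.*

*Proof.* Let $M_0,M_1,\dots$ list the clocked polytime learners. On input $\sigma$, the $i$-th algorithm appends zeros until position $\#\sigma$ is due for $M_i$, and then computes the two conjectures required of a probe. It stops because $G$ has no computable infinite path.

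Choose a bound $t$ such that $t(N)$ exceeds these runtimes for all $i\le N$ and $\|\sigma\|\le N$. The $i$-th algorithm is then a probe for $M_i$ relative to $(0,t)$. The finitely many inputs of size less than $i$ are absorbed in its constant. Lemmas 3.3(a) and 3.4 show that $\mathcal H(0,t)$ separates the two criteria. □

So the counters of the simulator must depend on the learner. The next lemma gives lower bounds even in that situation. Put $\mathrm{tow}(N)=\exp^N(N)$.

**Lemma 4.2.** *For each computable well-order $V$ there is $\mathcal S\in\mathcal T\mathbf{Pcp}(\mathcal R,V)$ with the following property. Suppose a polytime learner $\mathbf{Pcs}$-learns $\mathcal S$ with a polytime decidable countdown graph. Then there is $\sigma$ such that, with $x=\#\sigma$,*
$$x\text{ is open at }\rho\,w\,0^{\mathrm{tow}(\|\rho w\|)}\text{ for every value }w, \tag{9}$$
*whenever $\rho=\sigma$, or $\rho\supset\sigma$ and $x$ is $(V,\mathrm{tow})$-alive at $\rho$.*

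*Proof.* List all pairs of a clocked polytime learner and a clocked polytime graph. On input $\sigma$, the $i$-th search goes through the sequences $\rho w$, with $\rho$ as in the statement, in order of size. It looks for one that violates (9) for the $i$-th pair. If it finds one, it outputs the part of $\rho w0^{\mathrm{tow}(\|\rho w\|)}$ after $\sigma$, together with the two conjectures.

There are finitely many candidates of each size, and each test is computable. So there is a bound $t\ge\mathrm{tow}$ such that $t(N)$ exceeds the time spent on candidates of size at most $N$, including the output, for all $i\le N$ and $\|\sigma\|\le N$. Let $\mathcal S=\mathcal H(V,t)$. By Lemma 3.3(a), $\mathcal S\in\mathcal T\mathbf{Pcp}(\mathcal R,V)$.

Suppose the $i$-th search succeeds on every $\sigma$. Since $t\ge\mathrm{tow}$, any prefix of the resulting sequence at which $x$ is $(V,t)$-dead extends the candidate $\rho w$ that was found. So the search is a probe relative to $(V,t)$, with the inputs of size less than $i$ again absorbed in the constant. By Lemma 3.4, the $i$-th learner does not $\mathbf{Pcs}$-learn $\mathcal S$. Hence, for a successful learner, the search fails on some $\sigma$. □

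### 4.2 Dependence on Graphs and Notations

In a well-founded graph, the *rank* of a vertex is the least ordinal above the ranks of its successors. The *height* of the graph is the least ordinal above all ranks. Thus delay $\delta$ has height $\delta$.

Let $\mathbf X_{\rm comp}(\delta)$ be the union of the $\mathbf X(\mathcal R,G)$ over all computable $G$ of height at most $\delta$. Let $\mathbf X_{\rm poly}(\delta)$ be the union of the $\mathbf X(\mathbf{PF},G)$ over all polytime decidable $G$ of height at most $\delta$.

**Theorem 4.3.** *For all constructive ordinals $\delta$ and $\delta'$,*
$$\mathbf X_{\rm comp}(\delta)\subseteq\mathbf X_{\rm poly}(\delta')\iff\delta'\ge\omega+\delta.$$
*In particular, $\mathbf X_{\rm comp}(\delta)=\mathbf X_{\rm poly}(\delta)$ iff $\delta\ge\omega^2$.*

*Proof.* "⇐": We use the familiar padding that turns a computable tree into a polytime tree. Let $\langle h,f\rangle$ use a computable graph $G$ of height at most $\delta$.

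The vertices of $G'$ are the pairs $(x,\sigma)$ with $x<\#\sigma$ such that $x$ is not $f$-due at any $\rho\subseteq\sigma$ with $\mathrm{cost}(\rho)\le\|\sigma\|$. Its edges are the pairs of vertices of the form $(x,\sigma)\to(x,\sigma w)$. This graph is polytime decidable. The counter $f'(\sigma,x)=(x,\sigma)$ satisfies the hypothesis of Lemma 3.1 with $t'(N)=N$.

It remains to bound the height of $G'$. If $x$ is $f$-due at $\sigma$, then no extension of $\sigma$ of size at least $\mathrm{cost}(\sigma)$ gives a vertex. So $(x,\sigma)$, if it is a vertex, has finite rank. If $x$ is $f$-open at $\sigma$ with count $v$, then induction on the rank of $v$ shows that $(x,\sigma)$ has rank at most $\omega+\mathrm{rank}(v)$. Hence $G'$ has height at most $\omega+\delta$.

"⇒": Let $V$ be a computable well-order of type $\delta$, and identify its elements with ordinals. Take $\mathcal S$ from Lemma 4.2, a learner witnessing $\mathcal S\in\mathbf X_{\rm poly}(\delta')$, and the resulting $\sigma$ and $x$.

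Call $(\sigma,\delta)$ *reachable*. Call $(\rho,\xi)$ reachable if $\rho\supset\sigma$ and some $(V,\mathrm{tow})$-controlled descent for $x$ along $\rho$ ends in $\xi$. Let $r(\rho)$ be the rank of the learner's count for $x$ at $\rho$, with $r(\sigma)=\delta'$. We show by induction on $\xi$ that $r(\rho)\ge\omega+\xi$ for all reachable $(\rho,\xi)$.

By (9), $r(\rho)>r(\rho w)\ge\mathrm{tow}(\|\rho w\|)$ for every $w$. So $r(\rho)\ge\omega$. For each $\zeta<\xi$, the pair $(\rho w,\zeta)$ is reachable when $w$ is long enough. So $r(\rho)>r(\rho w)\ge\omega+\zeta$. This completes the induction, and $\rho=\sigma$ gives $\delta'\ge\omega+\delta$. □

The graph $G'$ can hide a long wait inside a finite rank. A feasible system cannot, because it must reveal finite parts in polytime. It can, however, hide large coefficients of $\omega$.

Let $\mathbf X_{\rm feas}(\delta')$ be the collection of sets that are $\mathbf X$-learnable in polytime by counting down from a notation for $\delta'$ in *some* feasible system.

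**Theorem 4.4.** *Let $\alpha,\delta'<\varepsilon_0$ and $n\in\mathbb N$. Then*
$$\mathbf X(\mathcal R,\omega\alpha+n)\subseteq\mathbf X_{\rm feas}(\delta')\iff\delta'\ge\omega^2(1+\alpha)+n.$$
*The systems used for the inclusion translate computably to and from Cantor normal form. In them, a notation for $\lambda+j$ is a number at least $j$, as [CK08, Section 3] assumes.*

It is classical that ordinal hierarchies can depend on notations. See [Fef62] for subrecursive hierarchies and [Amb95] for mind changes. Polytime comparison of highly compressed integers also has precedents, such as [DER15]. We need only a simple version of it.

*Proof.* "⇐": Let $\langle h,f\rangle$ have delay $\omega\alpha+n$. Let $T=\varphi_e$ be a bound with $\mathrm{cost}(\rho)\le T(\|\rho\|)$. Put $k_{-1}=0$ and
$$k_N=2k_{N-1}+T(N)+\Phi_e(N)+2,\qquad K_N=2^{k_N}.$$
Given $N$ and $l$ in unary, we can decide in polytime whether $k_N\le l$, and if so compute $K_0,\dots,K_N$.

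A *numeral* is a formal expression $a+\sum_ia_iK_i$. The integers $a,a_i$ are written in binary, and the distinct indices $i$ are written in unary. Numerals can be added, subtracted and multiplied by binary integers in polytime.

*Claim 1: Numerals can be compared in polytime.*

It suffices to find the sign of a numeral of length $l$. Let $i$ be largest with $a_i\ne0$. If there is no such $i$, or if $k_i\le2l$, evaluate the numeral. Otherwise the remaining terms have total absolute value at most $2^l\sqrt{K_i}<K_i$. The sign is then that of $a_i$. □ (for Claim 1)

Let $\mathcal N$ consist of the Cantor normal forms whose coefficients are numerals of positive value, with one restriction: the finite part of the whole term is written in binary. Finite parts of exponents may be arbitrary numerals.

*Claim 2: $\mathcal N$ is feasible and has the two additional properties in the theorem.*

The usual algorithms for recognizing, comparing, adding and multiplying normal forms only compare and add coefficients, with one exception. A product multiplies the leading coefficient of the left factor by the finite part of the right factor, and that finite part is binary. The finite parts of sums and products are computed from finite parts alone, so they stay binary.

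The operation $\xi\{m\}$ needs only comparison and subtraction of $1$. It supplies predecessors and the fundamental sequences $m\mapsto\xi\{m+1\}$. Finite parts can be read off, and a code that contains the binary digits of $j$ is at least $j$. Evaluating the numerals translates a notation to Cantor normal form, and every Cantor normal form is already a term of $\mathcal N$. □ (for Claim 2)

We define a counter $f'$ in $\mathcal N$ that starts from $\omega(\omega+\omega\alpha)+n=\omega^2(1+\alpha)+n$. Fix data $g$ and a position $x$, and write $N_i=\|g[i]\|$. The counter first counts $n$ down. From then on its count is $\omega\xi_i$, where
$$\xi_{x+n}=\omega+\omega\alpha,\qquad\xi_i=\xi_{i-1}\{K_{N_i}\}.$$
The term $\xi_i$ may have a numeral as its finite part, but $\omega\xi_i$ has finite part $0$ and lies in $\mathcal N$. Each coefficient of $\xi_i$ is a constant or some $K_N$ with $N\le N_i$, reduced by at most $i$. So the argument for Lemma 2.1(b) shows that $f'\in\mathbf{PF}$.

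Let $c_i=f(g[i],x)$, and let $i^*$ be the first index at which $x$ is $f$-due. For $x+n<i<i^*$ we have $c_i<\omega\alpha$ and $|\omega+c_i|\le k_{N_i}$. Induction with Lemma 2.1(a) gives $\omega+c_i\le\xi_i$ for these $i$.

Now let $i=\max(i^*,x+n+1)$. Then $\xi_{i-1}\ge\omega$. By Lemma 2.1(a) again, $\xi_{i+l}\ge K_{N_i}-1-l$ for all $l<K_{N_i}$. So $x$ is not $f'$-due before index $i+K_{N_i}$. By then the size of the data exceeds $\mathrm{cost}(g[i^*])$. Lemma 3.1 applies with $t'(N)=N$. □ (for "⇐")

"⇒": Apply Lemma 4.2 to the delay $\omega\alpha+n$. Take a learner witnessing $\mathcal S\in\mathbf X_{\rm feas}(\delta')$, and the resulting $\sigma$ and $x$. Define reachability as in the proof of Theorem 4.3. Let $r(\rho)$ be the ordinal denoted by the learner's count for $x$ at $\rho$, with $r(\sigma)=\delta'$.

*Claim 3: Let $k\in\mathbb N$. If $\rho\supset\sigma$ has sufficiently large size $N$, and $x$ is open at $\rho0^{\mathrm{tow}(N)}$, then $r(\rho)\ge r(\rho0^{\mathrm{tow}(N)})+\omega k$.*

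Counts and their finite parts are computable in polytime. So there is $d$ such that the finite part of a count at size $N$ is less than $2^{N^d}$. While zeros are read, the limit part must therefore drop by the time the size reaches $N+2^{N^d}$. The $(k+1)$-fold iterate of $N\mapsto N+2^{N^d}$ is eventually below $\mathrm{tow}(N)$. So the limit part drops at least $k+1$ times. □ (for Claim 3)

We show by induction on $\omega\eta+j$ that
$$r(\rho)\ge\omega^2(1+\eta)+j\quad\text{for all reachable }(\rho,\omega\eta+j). \tag{10}$$
Below, $w$ is a sufficiently long value and $J=\mathrm{tow}(\|\rho w\|)$. By (9), we always have $r(\rho)>r(\rho w)$.

If $\eta=j=0$, then (9) and Claim 3 give $r(\rho)>\omega k$ for every $k$. So $r(\rho)\ge\omega^2$.

If $j>0$, then $(\rho w,\omega\eta+j-1)$ is reachable, and the induction hypothesis gives (10).

If $j=0<\eta$, let $\eta_1<\eta$ and $k\in\mathbb N$. For long $w$, the ordinals $\omega\eta_1+J,\dots,\omega\eta_1$ all have length at most $J$. So $(\rho w0^J,\omega\eta_1)$ is reachable. Claim 3 and the induction hypothesis give
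$$r(\rho)>\omega^2(1+\eta_1)+\omega k.$$
The supremum over $k$ and $\eta_1$ is $\omega^2(1+\eta)$.

Taking $\rho=\sigma$ in (10) finishes the proof. □ (for "⇒") □ (for Theorem)

**Corollary 4.5.**

*(a) For $\delta<\varepsilon_0$, we have $\mathbf X(\mathcal R,\delta)\subseteq\mathbf X_{\rm feas}(\delta)$ iff the limit part of $\delta$ is $\omega^\omega\zeta$ for some $\zeta>0$.*

*(b) Every uniformly computable family of total functions belongs to $\mathcal T\mathbf{Pcp}_{\rm feas}(\omega^2)$.*

*Proof.* For (a), let $\lambda$ be the limit part of $\delta$. By Theorem 4.4, the inclusion holds iff $\omega(\omega+\lambda)=\lambda$. This holds iff $\lambda>0$ and all exponents of $\lambda$ are infinite.

For (b), choose a bound $t$ such that $t(N)$ exceeds the runtimes of the first $N$ functions of the family on all inputs up to $N$. The family is then contained in $\mathcal H(0,t)$. Apply Lemma 3.3(a) and Theorem 4.4 with $\alpha=n=0$. □
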